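\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{One Linear Equation in Binary Variables Has Worst-Case Singularity
Degree $\Theta(n^k)$ at Every Fixed Lasserre Level $k\geq3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\{x\in\{0,1\}^n:Ax=b\}$ be nonempty, where $A$ has rank $m\geq1$ and
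nullity $r\geq1$. Hu proved that the first Lasserre relaxation of such a set
has worst-case singularity degree $\min\{m,r\}$. We show that at every fixed
level $k\geq3$ the worst case is $\Theta(r^k)$, whatever the rank, and that
the worst H\"older exponent in the error bound is $2^{-\Theta(r^k)}$. Thus a
single equation with $O(n)$-bit integer coefficients attains, up to a constant
factor, the largest singularity degree of any semidefinite system of the same
matrix order. For every fixed $k\geq3$, the construction also gives infeasible
subset-sum equations that have sum-of-squares refutations of degree $2k$, all
of which contain a coefficient with $2^{\Omega(n^k)}$ digits. A bound of
$2^{n^{k-\delta}}$ digits, for any fixed $\delta>0$, can be made to persist up
to degree $n^{\Omega(1)}$. Finally, at each fixed level $k\geq3$, deciding
whether the relaxation of one equation is feasible is polynomial-time
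equivalent to exact semidefinite feasibility. At level two we prove a lower
bound $\Omega(\min\{m,r\}^2)$, which leaves the case of few equations open.
\end{abstract}

\section{Introduction}

A semidefinite program (SDP) without a Slater point can have nearly feasible
matrices that are far from every feasible one. Singularity degree, the length
of a shortest facial-reduction sequence, limits this effect: if it equals $d$,
then a residual $\eps$ guarantees distance $O(\eps^{2^{-d}})$ from the
feasible set \cite{sturm}. For relaxations of binary programs, one would like
to bound $d$ in terms of the original constraints.

Hu \cite{hu} obtained such a bound for the equality-generated SDP--RLT
relaxation of
\[
P(A,b):=\{x\in\{0,1\}^n\mid Ax=b\}.
\]
It shows that a system with few equations has small singularity degree,
however many variables it has. This relaxation is the first level
$\cR_1(A,b)$ of Lasserre's hierarchy $\cR_k(A,b)$ \cite{lasserre,laurent}.
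We ask whether few equations still give this protection when the relaxation
is strengthened by raising the level.

For $m,r\geq1$, consider the extremal problem
\begin{equation}\label{eq:extremal}
s_k(m,r):=\max\bigl\{\sd(\cR_k(A,b))\ \big|\
A\text{ has rank }m\text{ and nullity }r,\ P(A,b)\neq\emptyset\bigr\}.
\end{equation}
Hu's theorem reads $s_1(m,r)=\min\{m,r\}$. Our main result,
Theorem~\ref{thm:order}, is that for every $k\geq3$ there is $c_k>0$ with
\[
c_k\,r^k\ \leq\ s_k(m,r)\ \leq\ \sum_{i=0}^k\binom ri
\qquad\text{for all }m,r\geq1 .
\]
The rank has disappeared. For a single subset-sum equation $a^Tx=b$, the worst
case is one at the first level and $\Theta(n^k)$ at each fixed level
$k\geq3$. The latter is a constant fraction of the order of the moment
matrix. Large singularity degree alone only weakens a guarantee, but in our
examples the best valid H\"older exponent is itself $2^{-\Theta(n^k)}$.

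The method also shows that one linear equation presents both of the
arithmetic difficulties of general SDP: large certificates and exact
feasibility. Fix $k\geq3$.
\begin{itemize}
\item There are infeasible subset-sum equations with $O(n)$-bit coefficients
that have sum-of-squares (SOS) refutations of degree $2k$, each of which
contains a coefficient with $2^{\Omega(n^k)}$ digits. Writing down that one
coefficient takes far longer than enumerating the cube. For every $\delta>0$,
there are such equations for which $2^{n^{k-\delta}}$ digits are needed in
all degrees up to $n^{\Omega(1)}$ (Corollary~\ref{cor:digits}).
\item Exact semidefinite feasibility reduces in polynomial time to feasibility
of $\cR_k(a^T,b)$. It also reduces to computing the level-$k$ bound for a
linear objective over a nonempty set $P(a^T,b)$ with additive error less than
$1/2$ (Theorem~\ref{thm:complete}).
\end{itemize}
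At level two we obtain only $s_2(m,r)=\Omega(\min\{m,r\}^2)$. This has the
right order when $m=\Omega(r)$. We do not determine $s_2(1,r)$.

The proof has two parts. The first encodes an arbitrary real quadratic system
in one binary equation. Level three recovers the quadratic equations, whereas
levels up to a prescribed $K$ cannot exclude their real solutions in a box.
The second part constructs a quadratic system whose low-degree consequences
follow a pebble game. The game has $O(n)$ vertices but needs $\Omega(n^k)$
moves. An explicit functional shows that each move costs a constant factor in
the H\"older exponent.

\paragraph{Relation to prior work.}
Facial reduction is due to Borwein and Wolkowicz \cite{bw}, and its connection
with error bounds to Sturm \cite{sturm}. For the Shor relaxation of a nonempty
binary set, linear constraints give singularity degree at most one, while
quadratic equations can give degree $n$ \cite{hushor}. Our upper bound uses
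the same reduction to the nullspace as the bound by $r$ in \cite{hu}.

O'Donnell \cite{odonnell} observed that SOS proofs of constant degree may need
very large coefficients. Raghavendra and Weitz \cite{rw} gave examples with
quadratic equations in binary variables, valid up to degree $\Omega(\sqrt n)$,
and Hakoniemi \cite{hakoniemi} obtained exponential bit-size bounds for
refutations. These examples are based on one chain of repeated squarings, so
the number of digits they force is at most exponential in $n$. Our examples
have a single linear constraint and exceed that size. They give a trade-off in
the spirit of Razborov's for resolution \cite{razborov}: restricting one
resource drives another above its unrestricted worst case. Sufficient
conditions for small coefficients are given in \cite{rw,mastrolilli}.

Several ingredients are borrowed. Simulating a real variable by a block of
bits, by means of Grigoriev's knapsack functional \cite{grigoriev}, is the
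idea of \cite{rw}. We use it through a decomposition due to Blekherman; see
\cite{lpwy}. Aggregating integer equations with growing weights is classical
\cite{gw}. Our pebbling gadget is a cyclic variant of the graphs of Carlson
and Savage \cite{cs}. The link between pseudo-moments and midpoint
inequalities for their exponents is developed in \cite{brsvy}. The main new
steps are the disaggregation inside the relaxation (Lemma~\ref{lem:disagg})
and the weight function that converts pebbling time into a H\"older exponent
(Lemma~\ref{lem:weight}).

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the relaxations.
Section~\ref{sec:encoding} gives the encoding in one equation.
Section~\ref{sec:construction} presents the construction and proves the lower
bounds. Section~\ref{sec:order} determines the order of \eqref{eq:extremal}
for $k\geq3$, and Section~\ref{sec:complexity} treats computational
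complexity. The appendix proves the symmetrization lemma used in the encoding.

\section{Lasserre relaxations of binary programs and facial reduction}
\label{sec:prelim}

\subsection{Notation}

Functions on $\{0,1\}^n$ are identified with multilinear polynomials, and
products are reduced by $x_i^2=x_i$. We write $x_I:=\prod_{i\in I}x_i$ and let
$\B_d$ be the span of the $x_I$ with $|I|\leq d$. For a polynomial $p$,
$\|p\|_1$ is the sum of the absolute values of its coefficients, including the
constant term.

For a finite set $\cG$ of polynomials in real variables, $\cP_d(\cG)$ is the
convex cone generated by the products $g_1\cdots g_j\,p^2$ of degree at most
$d$. Here $j\geq0$, the $g_i\in\cG$ need not be distinct, and $p$ is any
polynomial. When the variables are $\xi_1,\xi_2,\ldots$ and $\cG$ consists of
all $1-\xi_v^2$, we write $\cP_d^{\square}$.

\subsection{Pseudoexpectations and refutations}

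A \emph{level-$k$ pseudoexpectation} is a linear map $L:\B_{2k}\to\R$ with
$L(1)=1$ and $L(p^2)\geq0$ for all $p\in\B_k$. If $a_j^T$ are the rows of $A$,
the level-$k$ Lasserre relaxation $\cR_k(A,b)$ consists of those $L$ for which
\begin{equation}\label{eq:ideal}
L\bigl((a_j^Tx-b_j)\,x_I\bigr)=0
\qquad\text{for all $j$ and all }|I|\leq2k-1 .
\end{equation}
We identify $L$ with its moment matrix $Y=(L(x_{I\cup J}))_{|I|,|J|\leq k}$.
Then $\cR_k(A,b)$ is the set of positive semidefinite matrices in an affine
subspace $\cL$. This subspace is defined by $Y_{\emptyset\emptyset}=1$, the
requirement that $Y_{IJ}$ depend only on $I\cup J$, and \eqref{eq:ideal}. For
$k=1$ this is the relaxation studied in \cite{hu}.

A pseudoexpectation defines the seminorm $\|p\|_L:=L(p^2)^{1/2}$ on $\B_k$.

\begin{lem}\label{lem:kernel}
Let $L$ be a level-$k$ pseudoexpectation and let $f\in\B_d$ with $d\leq k$.
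Then $\|x_If\|_L\leq\|f\|_L$ whenever $|I|\leq k-d$. If $\|f\|_L=0$, then
$L(fp)=0$ for all $p\in\B_{2k-d}$.
\end{lem}

\begin{proof}
The first claim follows from $f^2=(x_If)^2+((1-x_I)f)^2$. For the second,
write a monomial of degree at most $2k-d$ as $x_Ix_J$ with $|I|\leq k-d$ and
$|J|\leq k$, and use $|L(fx_Ix_J)|\leq\|x_If\|_L\|x_J\|_L$.
\end{proof}

In particular, all entries of the moment matrix lie in $[-1,1]$.

An \emph{SOS refutation of degree $2k$} of $a^Tx=b$ is an identity on the cube
\begin{equation}\label{eq:refutation}
-1=\sigma+(a^Tx-b)\,p,
\end{equation}
where $p\in\B_{2k-1}$ and $\sigma$ is a sum of squares of elements of $\B_k$.
Such a refutation exists whenever $\cR_k(a^T,b)=\emptyset$. Indeed, the
pseudoexpectations form a compact convex set. Separating it strictly from the
subspace \eqref{eq:ideal} gives $p$ with $L(-1-(a^Tx-b)p)\geq0$ for every
pseudoexpectation $L$. These $L$ generate the dual of the closed cone of sums
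of squares, so \eqref{eq:refutation} follows.

\subsection{Facial reduction and error bounds}

Suppose that $\cR=\{Y\in\cL\mid Y\succeq0\}$ is nonempty. A facial-reduction
step replaces a face $F\supseteq\cR$ of the positive semidefinite cone by
$F\cap W^\perp$. Here $W$ is orthogonal to every matrix in $\cL$, and
$\langle W,\cdot\rangle$ is nonnegative but not identically zero on $F$. The
singularity degree $\sd(\cR)$ is the least number of steps leading from the
whole cone to the smallest face containing $\cR$.

The \emph{H\"older exponent} $\gamma(\cR)$ is the supremum of the
$\gamma\in(0,1]$ for which there is a constant $C$ such that
\[
\dist(Y,\cR)\leq C\,\dist(Y,\cL)^\gamma
\]
for all $Y\succeq0$ with entries in $[-1,1]$. Sturm's error bound
\cite{sturm} (see also \cite{lourenco}) gives
\begin{equation}\label{eq:sturm}
\gamma(\cR)\geq2^{-\sd(\cR)}.
\end{equation}

\section{Encoding a real quadratic system in one binary equation}
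\label{sec:encoding}

\subsection{Definition of the equation}\label{sec:definition}

Fix $K\geq2$ and set $h:=4K$. Let $\cS$ be a nonempty finite set of integer
polynomials of degree one or two in real variables $\xi_v$. Put
$G:=\sum_{g\in\cS}g^2$. For each real variable, introduce a block of $2h$ bits
$w_{v,1},\ldots,w_{v,2h}$ and set
\[
\xi_v(w):=w_{v,1}+\cdots+w_{v,2h}-h .
\]

Let $\mathcal F$ consist of all single bits, together with all nonempty sets
of at most four bits whose blocks belong to variables occurring in one and the
same $g\in\cS$. For each $S\in\mathcal F$ take a binary variable $z_S$, which
is the bit itself if $|S|=1$. If $|S|\geq2$, choose $i\in S$ and write
$z=z_S$, $u=z_{S\setminus\{i\}}$, and $v=w_i$. With three new binary variables
$z',z'',z'''$, form the equations
\begin{equation}\label{eq:short}
z+z'-u=0,\qquad z+z''-v=0,\qquad u+z''+z'''-1=0 .
\end{equation}
They are solved by
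\begin{equation}\label{eq:subst}
z=uv,\qquad z'=u(1-v),\qquad z''=(1-u)v,\qquad z'''=(1-u)(1-v).
\end{equation}

Let $x\in\{0,1\}^n$ collect all these binary variables. List the left-hand
sides of all equations \eqref{eq:short} as $f_1,\ldots,f_J$. Let $f_0$ be the
affine function obtained from the multilinear form of $G(\xi(w))$ by replacing
each nonconstant monomial $w_S$ with $z_S$. The \emph{encoding} of $\cS$ is
the single equation $\varphi(x)=0$, where
\begin{equation}\label{eq:phi}
\varphi(x)=a^Tx-b:=f_0+\sum_{j=1}^J\omega_jf_j,
\qquad \omega_j:=2\,(\|f_0\|_1+1)\,9^{j-1}.
\end{equation}
We call $f_0=\cdots=f_J=0$ the \emph{unaggregated encoding}.

Each $z'''$ occurs in only one $f_j$, so $a\neq0$. The coefficients of
$\varphi$ are integers with $O(n+\log\|G\|_1)$ bits. For fixed $K$ they can be
computed in polynomial time. If every variable occurs in $\cS$ and every
$g\in\cS$ involves at most three variables, then $n=O(K^4|\cS|)$. If $\xi=0$
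solves $\cS$, then both encodings have a binary solution: put $h$ ones in
every block and use \eqref{eq:subst}.

\subsection{Recovering the quadratic system}

We first show that level three separates \eqref{eq:phi} into its summands.

\begin{lem}\label{lem:disagg}
If $k\geq3$, then every $L\in\cR_k(a^T,b)$ is feasible for the level-$k$
relaxation of the unaggregated encoding.
\end{lem}

\begin{proof}
We show by downward induction on $j$ that $L(f_jp)=0$ for all
$p\in\B_{2k-1}$. Let $j\geq1$, assume the claim for larger indices, and put
$\bar f:=f_0+\sum_{1\leq i<j}\omega_if_i$. Since $\|f_i\|_1\leq4$ for
$i\geq1$,
\[
\|\bar f\|_1\leq\|f_0\|_1+\frac{\omega_j-\omega_1}{2}\leq\frac{\omega_j}2 .
\]
By the induction hypothesis, $L((\omega_jf_j+\bar f)p)=0$ for
$p\in\B_{2k-1}$. Take $p=(\omega_jf_j-\bar f)f_j^2$. The triangle inequality
and Lemma~\ref{lem:kernel} give
\[
\omega_j^2L(f_j^4)=\|\bar ff_j\|_L^2
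\leq\|\bar f\|_1^2\,\|f_j\|_L^2\leq\tfrac14\omega_j^2L(f_j^2).
\]
On the other hand, $f_j$ is integer valued and depends on three variables.
Thus $f_j^4-f_j^2$ is a nonnegative function of three bits, and its square
root lies in $\B_3\subseteq\B_k$. Hence $L(f_j^4)\geq L(f_j^2)$. The two
inequalities force $L(f_j^2)=0$, and Lemma~\ref{lem:kernel} proves the claim
for $j$. The claim for $j=0$ now follows from \eqref{eq:phi}.
\end{proof}

\begin{prop}\label{prop:sound}
Let $L$ be feasible at level $k\geq3$ for the encoding of $\cS$, or at level
$k\geq2$ for the unaggregated encoding. Then
\[
L\bigl(g(\xi(w))\,p\bigr)=0\qquad\text{for all }g\in\cS,\ p\in\B_{2k-2}.
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:disagg}, it suffices to treat the unaggregated encoding.
Work modulo affine multiples of the three equations \eqref{eq:short}. The
identity $(z')^2=z'$ gives $(u-z)^2\equiv u-z$, so $uz\equiv z$. The identity
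$(1-z''')^2=1-z'''$ gives $(u+z'')^2\equiv u+z''$, so $uz''\equiv0$. Therefore
$uv\equiv uz+uz''\equiv z$.

By induction on $|S|$, the difference $z_S-w_S$ is a combination of
$f_1,\ldots,f_J$ with multipliers of degree at most $|S|-1\leq3$. Since
$3\leq2k-1$, we obtain $L(z_S)=L(w_S)$, and so
\[
\sum_{g\in\cS}\|g(\xi(w))\|_L^2=L\bigl(G(\xi(w))\bigr)=L(f_0)=0 .
\]
Apply Lemma~\ref{lem:kernel} with $d=2$.
\end{proof}

\subsection{Lifting functionals to the cube}

For a function $f$ of the bits $w$, let $\Sym f$ be the polynomial in $\xi$,
of degree at most $2h$ in each variable, whose value at each integer point
with coordinates in $[-h,h]$ is the average of $f$ over
$\{w\mid\xi(w)=\xi\}$. If $S$ contains $j_v$ bits of block $v$, then
\begin{equation}\label{eq:symmon}
\Sym w_S=\prod_v\prod_{i=0}^{j_v-1}\frac{\xi_v+h-i}{2h-i}.
\end{equation}
Hence $\deg\Sym f\leq\deg f$. Uniqueness of interpolation gives
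\begin{equation}\label{eq:module}
\Sym\bigl(p(\xi(w))f\bigr)=p\,\Sym f
\qquad\text{if }\deg p+\deg f\leq2h .
\end{equation}
The next lemma is a multi-block form of Blekherman's decomposition. It is
proved in Appendix~\ref{app:sym}.

\begin{lem}\label{lem:sym}
If $\deg f\leq h$, then $\Sym(f^2)\in\cP^\square_{2h}$.
\end{lem}

\begin{prop}\label{prop:lift}
Let $\Lambda$ be a linear functional on the polynomials in $\xi$ of degree at
most $8K$, with $\Lambda(1)=1$ and $\Lambda\geq0$ on $\cP^\square_{8K}$. Then
there is a level-$K$ pseudoexpectation $L$ such that
$L(p(\xi(w)))=\Lambda(p)$ for $\deg p\leq2K$ and, for $|I|\leq2K-1$,
\[
L(f_jx_I)=0\quad(j\geq1),\qquad
L(\varphi x_I)=L(f_0x_I)=\Lambda(Gp_I).
\]
Here $p_I$ is a polynomial with $\deg p_I\leq8K-4$ and
$\|p_I\|_1\leq2^{4K}(h+1)^{8K}$.
\end{prop}

\begin{proof}
Repeated use of \eqref{eq:subst} expresses each coordinate of $x$ as a
$\{0,1\}$-valued polynomial in $w$ whose degree and $1$-norm are at most four.
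Let $\iota$ denote this substitution and put
$L:=\Lambda\circ\Sym\circ\,\iota$. If $p\in\B_K$, then $\deg\iota p\leq h$, so
$L(p^2)\geq0$ by Lemma~\ref{lem:sym}. We have $\iota f_j=0$ for $j\geq1$ and
$\iota f_0=G(\xi(w))$. The stated identities follow from \eqref{eq:module},
with $p_I:=\Sym(\iota x_I)$. Finally, $\|\iota x_I\|_1\leq4^{2K}$, and each of
the at most $8K$ factors in \eqref{eq:symmon} has $1$-norm at most $h+1$.
\end{proof}

\section{A subset-sum equation with high singularity degree}
\label{sec:construction}

A chain of repeated squarings spends a new variable each time it halves the
H\"older exponent. To go beyond $2^{-O(n)}$, the same variables have to be
used many times. We first describe a pebble game that forces this reuse, and
then turn its rules into quadratic equations. Level $k$ can follow a winning
play, but every level up to $K$ pays for its length.

Throughout this section, fix integers $2\leq k\leq K$ and $\ell\geq1$, and set
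\[
D:=8K,\qquad M:=D+2,\qquad \lambda:=M\ell+1,\qquad
T:=\ell^k,\qquad \theta:=1+\frac1D .
\]

\subsection{A pebbling gadget}

The gadget has a source $o$ and $k$ cycles. Cycle $c\in\{1,\ldots,k\}$ has the
vertices $(c,i)$, with $i$ taken modulo $M\lambda$. It is divided into $M$
\emph{arcs}
\[
\{(c,(j-1)\lambda+1),\ldots,(c,j\lambda)\},\qquad j=1,\ldots,M .
\]
The last vertex $(c,j\lambda)$ of an arc is its \emph{port}. The \emph{target}
is $t:=(k,\lambda)$. A \emph{rule} is a triple $(u,v\to v')$. The rules are
\[
\begin{array}{ll}
\bigl(o,\ o\to(c,1)\bigr), & 1\leq c\leq k,\\[1mm]
\bigl((1,i-1),\ (1,i-1)\to(1,i)\bigr), & \text{all }i,\\[1mm]
\bigl((c-1,i\lambda),\ (c,i-1)\to(c,i)\bigr), & 2\leq c\leq k,\ \text{all }i .
\end{array}
\]
Thus any $M$ consecutive steps along cycle $c\geq2$ call on all $M$ ports of
cycle $c-1$.

A \emph{configuration} is a set of at most $D+1$ vertices other than $o$. A
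\emph{play} is a sequence of configurations, each obtained from its
predecessor $C$ by a removal or a placement. A removal deletes a vertex. A
placement adds $v'$, for a rule $(u,v\to v')$ with $u,v\in C\cup\{o\}$. Let
$d(C)$ be the least number of placements in a play from $C$ to a configuration
containing $t$. Then $d$ is nonincreasing under inclusion, and one placement
lowers it by at most one.

\begin{lem}\label{lem:pebble}
We have $d(\emptyset)\geq T$.
\end{lem}

\begin{proof}
We prove the following by induction on $c$. If a play starts with some arc of
cycle $c$ empty and later occupies its port, then it contains at least
$\ell^c$ placements.

Every vertex of the arc except the first can be placed only when its
predecessor is occupied. Hence all $\lambda$ vertices are placed, and their
first placements occur in order. This settles $c=1$.

For $c\geq2$, number these first placements $1,\ldots,M\ell+1$. For
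$0\leq j<\ell$, consider the part of the play that begins just after placement
$jM+1$ and ends just before placement $(j+1)M+1$. Every port of cycle $c-1$ is
occupied at some time in this part. Its first configuration has fewer than $M$
vertices, so it misses an arc of cycle $c-1$. By induction, the part contains
at least $\ell^{c-1}$ placements. The $\ell$ parts are disjoint, which proves
the claim.
\end{proof}

\subsection{The quadratic system and its consequences at level $k$}

Take $D+1$ disjoint copies of the gadget, called \emph{stages} $0,\ldots,D$,
with sources $o_i$ and targets $t_i$. Join them by the \emph{link rules}
$(t_i,t_i\to o_{i+1})$ for $0\leq i<D$. Let $\cV$ be the set of all vertices.

The system $\cS$ has a real variable $y_v$ for each $v\in\cV$ and two real
variables $q_\rho,s_\rho$ for each rule $\rho=(u,v\to v')$. Its equations are
\begin{equation}\label{eq:system}
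q_\rho=y_uy_v,\qquad y_{v'}^2=q_\rho^2+s_\rho^2\quad\text{for every rule }\rho,
\qquad\text{and}\qquad y_{t_D}^2=0 .
\end{equation}
The system $\cS^+$ has one more variable $s_0$ and one more equation,
\begin{equation}\label{eq:source}
Q^{6D}\,(y_{o_0}^2-s_0^2)=1 .
\end{equation}
Here $Q:=(2N+2)^D$, where $N$ is the number of binary variables in the
encoding of $\cS^+$. This number depends only on which variables occur in
which equations, so the definition is not circular.

There are $O(kK^3\ell)$ equations, each in at most three variables. Each of
the two encodings therefore has $n$ binary variables with
\begin{equation}\label{eq:size}
K^3\ell\leq|\cV|\leq n\leq N=O(kK^7\ell).
\end{equation}
Since $\log Q^{6D}=O(K^2\log n)=O(n)$, their coefficients have $O(n)$ bits.
The zero vector solves $\cS$.

When a polynomial in the real variables appears as an argument of a
pseudoexpectation, each variable stands for its affine function $\xi_v(w)$.

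\begin{lem}\label{lem:forced}
Let $L$ be a level-$k$ pseudoexpectation that satisfies the conclusion of
Proposition~\ref{prop:sound} for the equations \eqref{eq:system}. Then
$L(y_{o_0}^2)=0$.
\end{lem}

\begin{proof}
Call a monomial $U$ in $y$ of degree at most $k$ \emph{live} if $\|U\|_L>0$.
Let $\rho=(u,v\to v')$ be a rule, let $\deg U\leq k-1$, and suppose that $u=v$
or that $y_u$ divides $U$. We claim that
\begin{equation}\label{eq:move}
Uy_v\text{ is live}\quad\Longrightarrow\quad Uy_{v'}\text{ is live}.
\end{equation}
Indeed, $U':=Uy_v/y_u$ is a monomial of the same degree as $U$. The two
equations of $\rho$ give
\[
\|Uy_v\|_L^2=L(UU'q_\rho)\leq\|Uq_\rho\|_L\|U'\|_L,
\qquad
\|Uy_{v'}\|_L^2=\|Uq_\rho\|_L^2+\|Us_\rho\|_L^2 ,
\]
and \eqref{eq:move} follows.

Suppose that $y_o$ is live, where $o$ is the source of some stage. For
$2\leq j\leq k$ we have
$\|y_o^{j-1}\|_L^2\leq\|y_o^j\|_L\|y_o^{j-2}\|_L$, so $y_o^k$ is live. Apply
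\eqref{eq:move} with the $k$ source rules. This produces a live monomial with
exactly one factor on each cycle of the stage.

In such a monomial, the factor on cycle $c$ can be advanced by one position,
keeping the monomial live and leaving the factors on higher cycles unchanged.
For $c=1$ this is \eqref{eq:move}. For $c\geq2$, use induction to advance the
factor on cycle $c-1$ until it reaches the required port, and then apply
\eqref{eq:move}. We thus reach a live monomial divisible by $y_t$, where $t$
is the target of the stage. By Lemma~\ref{lem:kernel}, $y_t$ itself is live.
If there is a next stage, the link rule and \eqref{eq:move} with $U=1$ make
its source live.

Consequently, if $y_{o_0}$ were live, then $y_{t_D}$ would be live. This
contradicts the last equation in \eqref{eq:system}.
\end{proof}

\subsection{A nearly feasible functional}

Let $\mu\in\mathbb Z_{\geq0}^{\cV}$ have degree $|\mu|:=\sum_v\mu_v\leq D$,
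and let $\mu^i$ be its restriction to stage $i$. Define the progress of $\mu$
in that stage by
\[
\tau_i(\mu):=\max\bigl\{0,\ T-d(\supp\mu^i\setminus\{o_i\})\bigr\}.
\]
It lies in $[0,T]$ and is nondecreasing in the support of $\mu$. It equals $T$
if $\mu_{t_i}>0$. By Lemma~\ref{lem:pebble}, it vanishes if $\mu^i=0$. Set
\[
E_i(\mu):=(i-D)T+\sum_{j=i}^D\tau_j(\mu).
\]
At most $D$ stages meet the support of $\mu$. Therefore
\begin{equation}\label{eq:E}
E_0\leq0,\qquad E_{i+1}-E_i=T-\tau_i\geq0,\qquad E_D=\tau_D .
\end{equation}
The first inequality is the reason for using $D+1$ stages. It is needed for
the equation \eqref{eq:source}. The weight of $\mu$ is
$H(\mu):=H_1(\mu)+H_2(\mu)$, where
\[
H_1(\mu):=\sum_{i=0}^D|\mu^i|\,\theta^{E_i(\mu)},
\qquad
H_2(\mu):=5D|\mu|-\|\mu\|_2^2 .
\]
A rule replaces two factors of a monomial by one. In $H_1$, the lost factor
pays for one unit of progress. The term $H_2$ makes the resulting inequalities
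strict. Let $e_v$ denote the unit vector of $v\in\cV$.

\begin{lem}\label{lem:weight}
We have $H(0)=0$. Whenever all arguments have degree at most $D$, the
following hold.
\begin{enumerate}
\item[(a)] If $\alpha\neq\beta$ and $\alpha+\beta=2\mu$, then
$H(\mu)\geq\frac12(H(\alpha)+H(\beta))+1$.
\item[(b)] $H(\nu+e_v)\geq H(\nu)+1$ for every vertex $v$.
\item[(c)] $H(\nu+e_u+e_v)\geq H(\nu+e_{v'})+1$ for every rule $(u,v\to v')$.
\item[(d)] $H(\nu+e_{o_0})\leq H(\nu)+5D$.
\item[(e)] If $\mu_{t_D}>0$, then $H(\mu)\geq\theta^T+2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The supports of $\alpha$ and $\beta$ lie in that of $\mu$, so
$E_i(\alpha),E_i(\beta)\leq E_i(\mu)$. Hence
$H_1(\alpha)+H_1(\beta)\leq2H_1(\mu)$. Also
$H_2(\mu)-\frac12(H_2(\alpha)+H_2(\beta))=\|\alpha-\mu\|_2^2\geq1$.

(b) The function $H_1$ is nondecreasing in each coordinate. Adding a unit
vector raises $\|\cdot\|_2^2$ by at most $2D$, so it raises $H_2$ by at least
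$3D$.

(c) Put $\mu:=\nu+e_u+e_v$ and $\mu':=\nu+e_{v'}$. Then
\[
H_2(\mu)-H_2(\mu')\geq5D-(\|\mu\|_2^2-\|\nu\|_2^2)\geq D .
\]
It remains to show that $H_1(\mu')\leq H_1(\mu)$.

Suppose first that the rule lies inside stage $i$. The configuration of $\mu'$
in that stage is reached from that of $\mu$ by at most one placement and some
removals, using at most $D+1$ vertices. Thus $\tau_i(\mu')\leq\tau_i(\mu)+1$,
and the other $\tau_j$ do not change. The terms of $H_1$ with index greater
than $i$ do not change either. Let
$X:=\sum_{j\leq i}|\mu^j|\theta^{E_j(\mu)}$. By \eqref{eq:E},
$X\leq D\theta^{E_i(\mu)}$. The corresponding sum for $\mu'$ is at most
\[
\theta\bigl(X-\theta^{E_i(\mu)}\bigr)\leq X+\frac XD-\theta^{E_i(\mu)}\leq X .
\]

Now suppose that the rule is the link $(t_i,t_i\to o_{i+1})$. No $\tau_j$
increases, because sources do not count toward progress. Moreover,
$\tau_i(\mu)=T$, so $E_{i+1}(\mu)=E_i(\mu)$. Two factors of weight
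$\theta^{E_i(\mu)}$ are replaced by one of at most that weight, and $H_1$
decreases.

(d) Adding $e_{o_0}$ changes no $\tau_j$. It raises $H_1$ by
$\theta^{E_0}\leq1$ and $H_2$ by at most $5D-1$.

(e) Here $E_D(\mu)=T$, so $H_1(\mu)\geq\theta^T$. Also
$H_2(\mu)\geq4D|\mu|\geq2$.
\end{proof}

For $0<\eps\leq1/Q$, define a linear functional $\Lambda_0$ on the polynomials
in $y$ of degree at most $2D$ by
\[
\Lambda_0(y^{2\mu}):=\eps^{H(\mu)},
\]
and let it vanish on monomials that are not squares. Let $\cG$ consist of the
polynomials
\[
1-y_v^2\quad(v\in\cV),\qquad
g_\rho:=y_{v'}^2-y_u^2y_v^2\quad(\rho=(u,v\to v')),\qquad
g_0:=y_{o_0}^2-\eps^{6D}.
\]

\begin{lem}\label{lem:positive}
The functional $\Lambda_0$ is nonnegative on $\cP_{2D}(\cG)$.
\end{lem}

\begin{proof}
A \emph{term} is a positive multiple of a monomial. For a term $U$ of degree
at most $D$, write $[U]:=\Lambda_0(U^2)>0$. Every $g\in\cG$ has the form
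$U_+^2-U_-^2$, for terms $U_\pm$ of degree at most $\frac12\deg g$. Parts (b),
(c), and (d) of Lemma~\ref{lem:weight} give, for the three kinds of
polynomials respectively,
\begin{equation}\label{eq:dominance}
[U_-V]\leq\eps\,[U_+V]
\qquad\text{for every term $V$ with }\deg V\leq D-\tfrac12\deg g .
\end{equation}

Let $F$ be a product of $j$ elements of $\cG$ with $\deg F\leq2D$, so that
$j\leq D$. Expanding it gives $F=U_0^2+\sum_{i=1}^{2^j-1}\pm U_i^2$, where
$U_0$ is the product of the terms $U_+$. Let $V,V'$ range over the monomials
of degree at most $D-\frac12\deg F$. Repeated use of \eqref{eq:dominance}
gives $[U_iV]\leq\eps[U_0V]$ for $i\geq1$. Together with
Lemma~\ref{lem:weight}(a), this yields
\begin{align*}
0\leq\Lambda_0(U_0^2VV')&\leq\eps\sqrt{[U_0V][U_0V']}&&(V\neq V'),\\
0\leq\Lambda_0(U_i^2VV')&\leq\sqrt{[U_iV][U_iV']}
\leq\eps\sqrt{[U_0V][U_0V']}&&(i\geq1).
\end{align*}
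Divide row and column $V$ of the matrix $(\Lambda_0(FVV'))_{V,V'}$ by
$\sqrt{[U_0V]}$. The result differs from the identity by at most $2^D\eps$ in
each entry. Its order is at most $(|\cV|+1)^D$, and
$2^D(|\cV|+1)^D\eps\leq Q\eps\leq1$. It is therefore positive semidefinite.
\end{proof}

We now extend $\Lambda_0$ to the auxiliary variables and lift it to the cube.

\begin{prop}\label{prop:near}
Consider either the encoding of $\cS$ with any $0<\eps\leq1/Q$, or the
encoding of $\cS^+$ with $\eps=1/Q$. There is a level-$K$ pseudoexpectation
$L_\eps$ with $L_\eps(y_{o_0}^2)\geq\eps^{5D}$ such that, for $|I|\leq2K-1$,
\[
L_\eps(f_jx_I)=0\quad(j\geq1),\qquad
|L_\eps(\varphi x_I)|=|L_\eps(f_0x_I)|\leq Q\,\eps^{\theta^T+2}.
\]
\end{prop}

\begin{proof}
Reduce polynomials in $\xi=(y,q,s)$ by the substitutions $q_\rho=y_uy_v$ and
$s_\rho^2=g_\rho$. In the case of $\cS^+$, also substitute $s_0^2=g_0$. Every
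polynomial $p$ then has a unique normal form
$\sum_Z p_Z(y)\prod_{\rho\in Z}s_\rho$, where $Z$ ranges over the sets of
indices of the $s$-variables, and $\deg p_Z\leq2(\deg p-|Z|)$. Put
$\Psi(p):=p_\emptyset$. The map $\Psi$ is $\R[y]$-linear. It annihilates all
multiples of all equations of the system other than $y_{t_D}^2=0$. Moreover,
\[
\Psi(p^2)=\sum_Zp_Z^2\prod_{\rho\in Z}g_\rho\in\cP_{4\deg p}(\cG).
\]
The normal forms of $1-q_\rho^2$, $1-s_\rho^2$, and $1-s_0^2$ are
\[
(1-y_u^2)+y_u^2(1-y_v^2),\qquad
(1-y_{v'}^2)+(y_uy_v)^2,\qquad
(1-y_{o_0}^2)+\eps^{6D},
\]
all of which lie in $\cP_4(\cG)$. Hence $\Psi$ maps $\cP^\square_{8K}$ into
$\cP_{16K}(\cG)=\cP_{2D}(\cG)$. By Lemma~\ref{lem:positive},
Proposition~\ref{prop:lift} applies to $\Lambda:=\Lambda_0\circ\Psi$. Let
$L_\eps$ be the resulting pseudoexpectation.

Lemma~\ref{lem:weight}(d) gives
$L_\eps(y_{o_0}^2)=\eps^{H(e_{o_0})}\geq\eps^{5D}$. Only one summand of $G$
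survives $\Psi$, so
\[
L_\eps(\varphi x_I)=\Lambda_0\bigl(y_{t_D}^4\Psi(p_I)\bigr).
\]
Each monomial of $p_I$ contains at most $4K$ squares of $s$-variables, and
each is replaced by a polynomial of $1$-norm at most two. Thus
$\|\Psi(p_I)\|_1\leq2^{8K}(h+1)^{8K}\leq Q$. The bound on the residual now
follows from Lemma~\ref{lem:weight}(e).
\end{proof}

\subsection{Singularity degree and refutation size of the construction}

\begin{thm}\label{thm:construction}
Let $3\leq k\leq K$ and $\ell\geq1$. Each of the following holds for some
equation $a^Tx=b$ in $n=O(kK^7\ell)$ binary variables with $O(n)$-bit integer
coefficients. The implied constants are absolute.
\begin{enumerate}
\item[(i)] The set $P(a^T,b)$ is nonempty, and at every level $j$ with
$k\leq j\leq K$,
\[
\gamma(\cR_j(a^T,b))\leq40K\cdot2^{-\ell^k/(8K)},\qquad
\sd(\cR_j(a^T,b))\geq\frac{\ell^k}{8K}-\log_2(40K).
\]
\item[(ii)] The equation has an SOS refutation of degree $2k$. In every
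refutation \eqref{eq:refutation} of degree at most $2K$, some coefficient of
$p$ has absolute value at least $2^{2^{\ell^k/(8K)}}$.
\end{enumerate}
For $k=2$, part (i) holds with a system of linear equations in place of a
single equation.
\end{thm}

\begin{proof}
Since $\theta^D\geq2$, we have $\theta^T\geq2^{\ell^k/(8K)}$.

(i) Take the encoding of $\cS$, or its unaggregated encoding if $k=2$. It has
a binary solution because the zero vector solves $\cS$. Let $\cR_j$ be its
level-$j$ relaxation. Every $L\in\cR_j$ restricts to a feasible point at level
$k$. By Proposition~\ref{prop:sound} and Lemma~\ref{lem:forced}, it satisfies
$L(y_{o_0}^2)=0$.

Let $Y_\eps\succeq0$ be the level-$j$ moment matrix of $L_\eps$. Its entries
lie in $[-1,1]$, and it satisfies all equations of $\cL$ other than
\eqref{eq:ideal}. By Proposition~\ref{prop:near}, there are $c,C>0$,
independent of $\eps$, such that
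\[
\dist(Y_\eps,\cR_j)\geq c\,\eps^{5D},\qquad
\dist(Y_\eps,\cL)\leq C\eps^{\theta^T}.
\]
Letting $\eps\to0$ gives $\gamma(\cR_j)\leq5D\theta^{-T}$. The bound on the
singularity degree follows from \eqref{eq:sturm}.

(ii) Take the encoding of $\cS^+$. Any $L\in\cR_k(a^T,b)$ would satisfy
$L(y_{o_0}^2)=0$ as before, whereas Proposition~\ref{prop:sound} applied to
\eqref{eq:source} gives $L(y_{o_0}^2)\geq Q^{-6D}$. Hence $\cR_k(a^T,b)$ is
empty, and a refutation of degree $2k$ exists.

Apply $L_{1/Q}$ to any refutation of degree at most $2K$. It is nonnegative on
$\sigma$, so $|L_{1/Q}(\varphi p)|\geq1$. The polynomial $p$ has at most
$(n+1)^{2K}\leq Q$ monomials, and
$|L_{1/Q}(\varphi x_I)|\leq Q^{-\theta^T-1}$ for each of them. Some
coefficient therefore has absolute value at least
$Q^{\theta^T}\geq2^{\theta^T}$.
\end{proof}

\begin{cor}\label{cor:digits}
Fix $k\geq3$. For infinitely many $n$, there is a subset-sum equation in $n$
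variables with $O(n)$-bit coefficients that has SOS refutations of degree
$2k$, all of which contain a coefficient with $2^{\Omega(n^k)}$ binary digits.

For every $\delta>0$ there is $\eta>0$ such that, for infinitely many $n$,
some equation of this size has a refutation of degree $2k$, while all of its
refutations of degree at most $n^\eta$ contain a coefficient with at least
$2^{n^{k-\delta}}$ binary digits.
\end{cor}

\begin{proof}
Let $\ell\to\infty$ in Theorem~\ref{thm:construction}(ii), so that
$n\to\infty$ by \eqref{eq:size}. The first claim is the case $K=k$. For the
second, take $K=\lceil\ell^\kappa\rceil$ with $\kappa>0$. Then
$n=O(\ell^{1+7\kappa})$, so
\[
K=\Omega\bigl(n^{\kappa/(1+7\kappa)}\bigr),\qquad
\ell^k/(8K)=\Omega\bigl(n^{(k-\kappa)/(1+7\kappa)}\bigr).
\]
Choose $\kappa$ so small that the last exponent exceeds $k-\delta$, and then
choose $\eta<\kappa/(1+7\kappa)$.
\end{proof}

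Without a restriction on the degree, every infeasible integer equation has the
refutation $\sigma=0$, $p=-1/(a^Tx-b)$, whose multilinear coefficients have
absolute value at most $2^n$. The large coefficients are thus caused entirely
by the restriction to low degree.

\section{The sharp order for every rank and nullity}\label{sec:order}

We now complement the construction with an upper bound, and then extend it to
every rank.

\begin{lem}\label{lem:upper}
If $A$ has rank $m\geq1$ and nullity $r$, and $P(A,b)\neq\emptyset$, then
\[
1\leq\sd(\cR_k(A,b))\leq\sum_{i=0}^k\binom ri\qquad\text{for every }k\geq1 .
\]
\end{lem}

\begin{proof}
Let $\mathcal N\subseteq\B_k$ be the span of the polynomials
$(a_j^Tx-b_j)x_I$ with $|I|\leq k-1$. Let $W\neq0$ be the sum of the outer
products of their coefficient vectors. By \eqref{eq:ideal}, $W$ is orthogonal
to $\cL$. Hence Slater's condition fails, and one facial-reduction step leads
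to a face of matrix order $\dim(\B_k/\mathcal N)$.

Solve $Ax=b$ for $m$ of the variables and substitute them one at a time. This
shows that every element of $\B_k$ is congruent modulo $\mathcal N$ to a
multilinear polynomial of degree at most $k$ in the other $r$ variables. The
order of the face is therefore at most $\sum_{i\leq k}\binom ri$. Each later
step lowers the order, and the final order is at least one.
\end{proof}

\begin{thm}\label{thm:order}
For every $k\geq3$ there is $c_k>0$ such that, for all $m,r\geq1$,
\[
c_k\,r^k\leq s_k(m,r)\leq\sum_{i=0}^k\binom ri .
\]
The least H\"older exponent among the relaxations in \eqref{eq:extremal} is
$2^{-\Theta(r^k)}$ as $r\to\infty$, uniformly in $m$. Both orders are attained
by integer systems with $O(r)$-bit coefficients. At level two, there is
$c_2>0$ such that
\[
c_2\min\{m,r\}^2\leq s_2(m,r)\leq1+r+\binom r2 .
\]
\end{thm}

\begin{proof}
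Lemma~\ref{lem:upper} gives the upper bounds on the singularity degree. By
\eqref{eq:sturm}, it also gives the lower bound on the H\"older exponent.

Let $k\geq3$ and let $r$ be large. Apply Theorem~\ref{thm:construction}(i)
with $K=k$ and $\ell=\lfloor cr\rfloor$, where $c>0$ depends only on $k$ and
is so small that the equation has $n_0\leq r+1$ variables. Add $r+1-n_0$
variables that occur in no equation. Then add $m-1$ variables, each with its
own equation $x_i=0$. The new system has rank $m$ and nullity $r$, and it has
a binary solution.

Its feasible pseudoexpectations restrict to feasible ones for the original
equation, so they still satisfy $L(y_{o_0}^2)=0$. Each $L_\eps$ extends by
setting the new variables to zero, and this creates no new residuals. The
proof of Theorem~\ref{thm:construction}(i) therefore applies unchanged. It
gives $\gamma\leq2^{-\Omega(r^k)}$ and $\sd=\Omega(r^k)$. For the finitely
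many remaining $r$, use $s_k(m,r)\geq1$ and decrease $c_k$.

For $k=2$, start with the unaggregated encoding on at most $\min\{m,r\}$
variables. Its rank is at most $m$ and its nullity is at most $r$, so it can
be padded in the same way.
\end{proof}

\section{Equivalence with exact semidefinite feasibility}
\label{sec:complexity}

The \emph{exact semidefinite feasibility problem} asks, for symmetric integer
matrices $F_0,\ldots,F_p$, whether
\begin{equation}\label{eq:lmi}
F_0+\eta_1F_1+\cdots+\eta_pF_p\succeq0
\end{equation}
has a real solution; see \cite{ramana}. We use the following consequence of
the bounds of Porkolab and Khachiyan \cite{pk}. If \eqref{eq:lmi} is feasible,
then it has a solution with $|\eta_i|\leq2^{2^t}$ for all $i$, where $t\geq1$
is a fixed polynomial in the input length.

\begin{thm}\label{thm:complete}
Fix $k\geq3$.
\begin{enumerate}
\item[(i)] From \eqref{eq:lmi} one can compute in polynomial time an integer
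equation $a^Tx=b$ with $P(a^T,b)\neq\emptyset$ and an integer affine function
$f$ such that $\max\{L(f)\mid L\in\cR_k(a^T,b)\}$ is at least one if
\eqref{eq:lmi} is feasible, and is zero otherwise.
\item[(ii)] Deciding whether $\cR_k(a^T,b)\neq\emptyset$ for an integer
equation is equivalent to exact semidefinite feasibility under polynomial-time
many-one reductions.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $C$ be one plus the sum of the absolute values of all entries of the
$F_i$. Consider the following quadratic system in $\zeta_0,\ldots,\zeta_t$,
$\eta$, and a square matrix $Z$:
\[
\zeta_{i+1}=\zeta_i^2\quad(0\leq i<t),\qquad
\zeta_tF_0+\sum_{i=1}^p\eta_iF_i=C\,ZZ^T .
\]
Take its encoding with $K=k$, and put $f:=2\zeta_0(w)$. The zero vector solves
the system, so $P(a^T,b)\neq\emptyset$.

Suppose that \eqref{eq:lmi} is feasible. Set $\zeta_0=\frac12$, so that
$\zeta_t=2^{-2^t}$, and multiply a solution of the size stated above by
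$\zeta_t$. The resulting matrix is positive semidefinite with diagonal entries
at most $C$. Factoring it gives a solution of the quadratic system with all
coordinates in $[-1,1]$. Let $\Lambda$ be evaluation at this point. It is
nonnegative on $\cP^\square_{8K}$ and annihilates the multiples of $G$.
Proposition~\ref{prop:lift} gives $L\in\cR_k(a^T,b)$ with $L(f)=1$.

Conversely, let $L\in\cR_k(a^T,b)$ satisfy $L(f)\neq0$. By
Proposition~\ref{prop:sound},
$L(\zeta_{i+1})=L(\zeta_i^2)\geq L(\zeta_i)^2$, so $L(\zeta_t)>0$. The same
proposition gives
\[
L(\zeta_t)F_0+\sum_{i=1}^pL(\eta_i)F_i=C\,L(ZZ^T)\succeq0 .
\]
Dividing by $L(\zeta_t)$ solves \eqref{eq:lmi}.

(ii) Add the equation $2\zeta_0=1$ before encoding. By the same two arguments,
the relaxation is then nonempty exactly when \eqref{eq:lmi} is feasible. For
the reverse reduction, $\cR_k(a^T,b)$ is itself a semidefinite system of
polynomial size.
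\end{proof}

\section{Conclusion}

The rank of $A$ bounds the singularity degree of the first Lasserre relaxation
of a nonempty set $P(A,b)$, but it gives no such bound from level three on. At
each fixed level $k\geq3$ and for every positive rank, the worst-case
singularity degree is $\Theta(r^k)$ and the worst H\"older exponent is
$2^{-\Theta(r^k)}$, where $r$ is the nullity. At those levels, one subset-sum
equation can also force refutation coefficients with $2^{\Omega(n^k)}$ digits,
and it can encode any semidefinite feasibility problem.

Two questions remain. The first is the order of $s_2(m,r)$ when $m$ is much
smaller than $r$. Our argument uses $k\geq3$ only for the inequality
$L(f_j^4)\geq L(f_j^2)$ in Lemma~\ref{lem:disagg}. The second is whether a
single equation with polynomially bounded coefficients can behave in the same
way, since the weights in \eqref{eq:phi} grow exponentially.

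\appendix

\section{Symmetrization of a square}\label{app:sym}

This appendix proves Lemma~\ref{lem:sym}. For one block, the decomposition is
due to Blekherman; see \cite{lpwy}.

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Consider first one block of $2h$ bits. For $0\leq j\leq h$, let $\mathcal H_j$
be the space of homogeneous multilinear polynomials $\chi$ of degree $j$ with
$\sum_i\partial\chi/\partial w_i=0$. In the monomial bases, the adjoint of the
operator $\sum_i\partial/\partial w_i$ is
\[
w_S\ \longmapsto\ \sum_{i\notin S}w_{S\cup\{i\}}=(\xi(w)+h-|S|)\,w_S .
\]
Hence every homogeneous multilinear polynomial of degree $j\geq1$ is an
element of $\mathcal H_j$ plus $\xi(w)+h-j+1$ times a polynomial of degree
$j-1$. By induction, the functions of degree at most $d\leq h$ are spanned by
the products $\xi(w)^i\chi$ with $\chi\in\mathcal H_j$ and $i+j\leq d$.

Let $\chi\in\mathcal H_j$. It vanishes at binary points with fewer than $j$
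ones. As a real polynomial it is invariant under translation along the
all-ones vector, so $\chi(w)=(-1)^j\chi(\mathbf1-w)$. It therefore also
vanishes at binary points with fewer than $j$ zeros. For
$\chi'\in\mathcal H_{j'}$ with $j'\leq j$, the polynomial $\Sym(\chi\chi')$
thus has degree at most $j+j'$ and vanishes at the $2j$ distinct roots of
\[
\pi_j(\xi):=\prod_{i=0}^{j-1}\bigl((h-i)^2-\xi^2\bigr).
\]
It is zero if $j'<j$, and it equals $c(\chi,\chi')\pi_j$ if $j'=j$. Evaluation
at $\xi=0$, where $\pi_j>0$, shows that the bilinear form $c$ is positive
semidefinite. Choose a basis of each $\mathcal H_j$ that diagonalizes it.

Now let $f$ have degree at most $h$ in the bits of all blocks. Applying the
spanning statement to each block of each monomial gives
\[
f=\sum_\chi p_\chi(\xi(w))\,\chi,\qquad \deg p_\chi+\sum_vj_v\leq h,
\]
where $\chi=\prod_v\chi_v$ ranges over the products of basis elements
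$\chi_v\in\mathcal H_{j_v}$, one from each block. The map $\Sym$ is
multiplicative across blocks. Together with \eqref{eq:module}, this gives
\[
\Sym(f^2)=\sum_\chi p_\chi^2\,\prod_vc(\chi_v,\chi_v)\,\pi_{j_v}(\xi_v).
\]
Each factor of $\pi_{j_v}$ is the sum of $1-\xi_v^2$ and the nonnegative
constant $(h-i)^2-1$. Expanding the products shows that
$\Sym(f^2)\in\cP^\square_{2h}$.
\end{proof}

\end{document}
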